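# Incremental Constrained Clustering with Few Moves: A Density Threshold and the Price of Must-Link Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In incremental constrained clustering, a user adds must-link (ML) and cannot-link (CL) constraints one at a time. A clustering of $n$ points into $k$ clusters must be kept feasible while few points are moved. For CL constraints we find the exact threshold for this task. Fix integers $d,k\ge3$, and suppose that the constraints stay satisfiable and their graph has maximum average degree at most $d$. If $k>d$, a deterministic algorithm needs a constant amortized number of moves and constant amortized time per constraint. If $k=d$, then $O(\log^2 n)$ amortized moves suffice, with no claim on time. If $k<d$, every algorithm can be forced to make $\Omega(n)$ amortized moves.

The algorithm for $k>d$ also accepts ML constraints, at a logarithmic overhead, provided that parallel CL constraints are counted with multiplicity. Without this proviso, ML constraints are provably harder. When the constraint graph stays $q$-inductive, $2q+1$ clusters suffice for CL constraints alone. With both types, a user who sees the clusterings can force $n^{\Omega(1)}$ amortized moves against $q^{1+c}$ clusters, for an absolute constant $c>0$ and every sufficiently large fixed $q$.

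**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical algorithms; H.2.8 [Database Applications]: Data mining

**General Terms:** Algorithms, Theory

**Keywords:** Clustering, Constraints, Dynamic Graph Coloring, Recourse

## 1. INTRODUCTION AND MOTIVATION

Instance-level constraints let a user state that two points belong together or apart [20]. They are especially useful as feedback on a clustering that the user has just inspected [8]. Such a user expects the next clustering to resemble the last one.

Davidson, Ester and Ravi [9] asked when feedback can be absorbed through a small number of changes. They proved that adding one constraint is intractable in general, and proposed two sufficient conditions on the graph of constraints: maximum degree below $k$, and $q$-inductiveness for some $q<k$. Both conditions make a feasible clustering easy to compute. Inductiveness, however, gives no evident bound on how far that clustering is from the current one. Moreover, their algorithm declines any violated ML constraint between two points that are already constrained.

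Work on dynamic graph coloring suggests that the first difficulty is serious. Under edge insertions and deletions, Barba et al. [4] showed that every constant number of colors requires polynomially many recolorings per update, even on forests. For arboricity $\alpha$, explicit colorings with fast updates use $O(\alpha\log^2 n)$ colors [18] or $O(\alpha\log n)$ colors [15]. A bound of $O(\alpha)$ colors is known when colors are computed only on demand [14]. Under insertions alone, good bounds are known for bipartite graphs [3, 16, 17] and for more colors than the maximum degree [3, 16]. For graphs of arboricity two under insertions, we know of no earlier result with a constant number of colors and subpolynomial amortized recoloring.

**Contributions of this paper.** We bound the total number of points moved over a whole session of feedback.

(a) *An efficient algorithm.* If the constraint multigraph always has maximum average degree at most $d<k$, then $O(k/(k-d))$ amortized moves per CL constraint suffice. ML constraints can be included at the cost of a logarithmic factor and a factor $k$ (Theorem 5.1). In particular, under edge insertions, a graph of arboricity $\alpha$ can be kept colored with $\lceil(2+\varepsilon)\alpha\rceil$ colors using $O(1/\varepsilon)$ recolorings and $O(\alpha/\varepsilon)$ time per edge, amortized and deterministically.

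(b) *An exact threshold.* For satisfiable CL constraints and fixed integers $d,k\ge3$, polylogarithmic amortized moves are achievable exactly when $k\ge d$. In terms of arboricity, the threshold is $k\ge2\alpha$. Below the threshold the amortized cost is linear, as for total reclustering (Corollary 5.1).

(c) *A separation between ML and CL constraints.* The degree condition of [9] allows all ML constraints to be accepted with few moves (Theorem 4.1). The inductiveness condition does not. For large $q$ it fails against an adaptive user even with $q^{1+c}$ clusters (Theorem 3.4), whereas $2q+1$ clusters suffice for CL constraints.

Section 2 defines the problem. Section 3 proves the lower bounds, Section 4 gives two sufficient conditions, and Section 5 presents the main algorithm. These three sections can be read independently.

## 2. PROBLEM DEFINITIONS

**Assumptions.** The number of clusters $k$ is fixed in advance, and clusters may be empty. The constraints received so far can always be satisfied with $k$ clusters. We discard an ML constraint that follows from earlier ones, and a CL constraint that repeats an earlier one. We study feasibility and stability, and make no claim about an objective function.

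PROBLEM 2.1. ***Incremental Clustering with Few Moves.*** *We are given $n$ points and an arbitrary assignment of them to clusters $1,\dots,k$. Constraints arrive one at a time. After each arrival, output an assignment that satisfies all constraints so far. A **move** is a change in the cluster of one point. Minimize the total number of moves.*

We write $m$ and $r$ for the numbers of CL and ML constraints. A **block** is a class of the transitive closure of the ML constraints, and $|v|$ is the number of points in block $v$. The **constraint multigraph** has one node per block and one edge per CL constraint. Collapsing its parallel edges gives the **constraint graph** of [9]. A feasible assignment is a proper coloring of either, so we use "cluster" and "color" interchangeably.

DEFINITION 2.1. *The **density**, or maximum average degree, of a multigraph is the maximum of $2e(X)/|X|$ over nonempty node sets $X$, where $e(X)$ counts the edges inside $X$. A sequence of constraints has density at most $d$ if its constraint multigraph does after every arrival.*

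A graph is **$q$-inductive** if its nodes can be ordered so that each has at most $q$ earlier neighbors. Its **arboricity** is the least number of forests that cover its edges. A $q$-inductive graph has arboricity at most $q$, and a graph of arboricity $\alpha$ has density below $2\alpha$.

The following is a form of an inequality of Chiba and Nishizeki [7].

LEMMA 2.1. *If a multigraph has density at most $d$ and $g\ge0$ is a function on its nodes, then*
$$\sum_{e=uv}\min\{g(u),g(v)\}\le\frac d2\sum_v g(v).$$

**Proof:** Integrate $e(X_t)\le\frac d2|X_t|$ over $t\ge0$, where $X_t=\{v:g(v)>t\}$. ■

## 3. WORST CASE RESULTS

This section establishes two lower bounds. Neither uses a complexity assumption, and both allow the algorithm unlimited time.

(a) CL constraints of density $k+1$ can force a linear number of moves per constraint (Section 3.2).

(b) With ML constraints, no number of clusters linear in the inductiveness guarantees few moves (Section 3.3).

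### 3.1 Preliminary Definitions and Results

We use the standard graph $G_\varphi$ of a 3-CNF formula $\varphi$. It has a triangle $\{T,F,X\}$, and a triangle $\{x,\bar x,X\}$ for each variable $x$. For each clause $\ell_1\vee\ell_2\vee\ell_3$ it has two new triangles $\{a,b,o\}$ and $\{a',b',o'\}$, and the edges $a\ell_1$, $b\ell_2$, $a'o$, $b'\ell_3$ and $o'F$. Two properties are immediate.

(G1) Given a satisfying assignment, color the true literals like $T$ and the false ones like $F$. This extends to a proper 3-coloring.

(G2) An independent set that contains $F$ and all three literals of a clause misses one of that clause's two triangles.

By (G2), every proper 3-coloring encodes a satisfying assignment. We also need linear-size encoders for good codes, and probabilistically checkable proofs of proximity.

THEOREM 3.1. ***[Spielman [19]]*** *There is $\delta\in(0,1]$ such that, for infinitely many $N$, there is a Boolean circuit with $N$ inputs and $O(N)$ gates of fan-in two in which any two distinct inputs give different values to at least $\delta N$ wires.* ■

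THEOREM 3.2. ***[Ben-Sasson et al. [5], Dinur [10]]*** *There is $\eta\in(0,1]$ with the following property. For every Boolean circuit $C$ with $N$ inputs there is a 3-CNF formula $\varphi(x,y)$, of size polynomial in $N$ and the size of $C$, such that:*

*(a) if $C$ accepts $x$, then some $y$ satisfies $\varphi(x,y)$;*

*(b) if $x$ differs from every accepted input in more than $N/4$ positions, then every $y$ leaves at least an $\eta$ fraction of the clauses false.* ■

### 3.2 Adding Cannot-Link Constraints

THEOREM 3.3. *Fix $k\ge3$. For infinitely many $n$ there is a distribution on satisfiable sequences of $O(n)$ CL constraints on $n$ points on which every algorithm makes $\Omega(n^2)$ moves in expectation. The sequences have density at most $k+1$, and their graphs have arboricity at most $\lceil(k+1)/2\rceil$.*

**Proof:** Take the circuit of Theorem 3.1. Let $\varphi$ have one variable per wire and $O(N)$ clauses stating that all gates are evaluated correctly. To $G_\varphi$ add $N$ nodes adjacent to $F$ and $X$, and $N$ nodes adjacent to $T$ and $X$. Join all nodes to a new clique of size $k-3$. Present this graph first. Then, for $t=1,\dots,N$, join the node of input $t$ to $T$ or to $F$ according to a fair coin. By (G1), the final graph is $k$-colorable.

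Every proper coloring encodes the evaluation of the circuit on some input. With probability $1/2$, edge $t$ contradicts the current value of input $t$. In that case, if $T$ or $F$ changes color, so do the $N$ nodes that are forced to share its color. Otherwise the encoded input changes, and $\delta N$ wire nodes change color. The expected total is at least $\delta N^2/2$.

To lower the density, present each edge $uv$ as the following Hajós gadget. Take a new clique of size $k-1$, join it to $u$ and to a new node $z$, and add the edge $zv$. The gadget can be colored exactly when $u$ and $v$ have different colors. So the argument above is unchanged, and the numbers of nodes and edges are $\Theta(N)$.

Identifying $u$ and $v$ turns a gadget into $K_{k+1}$. Hence a set containing $j\le k$ new nodes of a gadget spans at most $\binom{j+1}2\le j(k+1)/2$ of its edges. This gives the density bound. Also, $K_{k+1}$ is a union of $\lceil(k+1)/2\rceil$ forests. These lift to forests of the gadget that contain no path from $u$ to $v$, so the forests of different gadgets can be combined. ■

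### 3.3 Adding Must-Link Constraints

THEOREM 3.4. *There is an absolute constant $c>0$ such that, for every sufficiently large $q$ and every $k$ with $q<k\le q^{1+c}$, there is $\varepsilon>0$ for which the following holds for infinitely many $n$. Against any algorithm with $k$ clusters, a user who sees its outputs can issue at most $n$ ML and CL constraints on $n$ points so that:*

*(a) the constraint graph is $q$-inductive at all times;*

*(b) all the constraints can be satisfied with $q$ clusters;*

*(c) the algorithm makes at least $n^{1+\varepsilon}$ moves.*

The proof has two parts. We first design a game that extracts many colors from the algorithm while revealing almost nothing about a hidden feasible clustering. We then replay the game many times, using ML constraints to fold finished plays onto a few fixed points.

Several ingredients have precedents. Products of coloring instances were used to amplify gaps by Garey and Johnson [13]. Probabilistically checkable proofs were used against stable algorithms by Fleming and Yoshida [12]. An adversary that works at several scales and rebuilds after each recoloring appears in [4], where it relies on deletions.

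#### 3.3.1 A Game of Questions

Fix $k$, let $N$ be large, and put $\Omega=\{0,1\}^N$ and $p=k\exp(-N/8)$. An **$h$-valued question** is a function from $\Omega$ to a fixed set of $h$ values. Two questions **clash** if they agree on at most a fraction $p$ of $\Omega$.

In each round of the game, we pose a list of questions and receive a color in $\{1,\dots,k\}$ for each. A function posed twice counts as two questions. The answers are **consistent** if clashing questions receive different colors. Let $\gamma=\eta/5$, with $\eta$ from Theorem 3.2.

LEMMA 3.1. *For all fixed $s\ge0$ and $k$, there is a strategy that poses $N^{O(1)}$ questions, each $3^s$-valued, in $2^s$ rounds, and against which consistent answers use at least $(3+\gamma)^s$ colors.*

**Proof:** For $s=0$, pose one question. Assume that the lemma holds for $s$, and let $b=(3+\gamma)^s$.

To *probe* a 3-valued question $u$, run the strategy for $s$ with each question $w$ replaced by $\omega\mapsto(u(\omega),w(\omega))$. Let $A(u)$ be the set of colors received. The replacement preserves clashes, so consistency gives $|A(u)|\ge b$. If $u$ and $u'$ clash, then every question of one probe clashes with every question of the other. In that case $A(u)\cap A(u')=\emptyset$. Probes can run in parallel, so the following two batches take $2^{s+1}$ rounds.

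*First batch.* Name the three values $T,F,X$, and probe the three constant questions. For each $i\le N$, probe the question $x_i$ that equals $T$ if $\omega_i=1$ and $F$ otherwise. Also probe the question $\bar x_i$ with $T$ and $F$ exchanged. For each color $a\in A(F)$, define $z^a\in\Omega$ by setting $z^a_i=0$ exactly when $a\in A(x_i)$.

*Second batch.* Let $C$ be a circuit of polynomial size that accepts $\omega$ exactly when it differs from every $z^a$ in more than $N/4$ positions. By Hoeffding's inequality, $C$ rejects at most a fraction $p$ of $\Omega$. Let $\varphi$ be the formula of Theorem 3.2.

For each accepted $\omega$, use (G1) to fix a proper 3-coloring of $G_\varphi$ that extends the values of the first batch at $\omega$. For each rejected $\omega$, extend those values arbitrarily. Every node of $G_\varphi$ is now a question, and adjacent nodes clash. Probe the nodes that have not yet been probed.

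Suppose that the answers are consistent and use fewer than $(3+\gamma)b$ colors. Every triangle of $G_\varphi$ receives at least $3b$ colors, so fewer than $\gamma b$ of the used colors miss it.

For $a\in A(F)$, the set $I_a=\{u:a\in A(u)\}$ is independent. It contains $F$ and so does not contain $X$. Declare a variable false exactly when its positive literal is in $I_a$. This assignment extends $z^a$, so it falsifies at least an $\eta$ fraction of the clauses. By averaging, some clause is falsified by at least $\eta b$ colors $a\in A(F)$.

Consider one such color. If $I_a$ meets the triangle of a variable, it contains the false literal of that variable. So by (G2), $I_a$ misses a triangle of one of the clause's variables, or one of the clause's own two triangles. Fewer than $5\gamma b=\eta b$ colors can miss one of these five triangles. This is a contradiction. ■

Given $q$, choose the largest $s$ for which $K=\lceil(3+\gamma)^s\rceil$ satisfies $2K\le q$. Put $h=3^s$ and $J=\lfloor K/h\rfloor$. Then $K>q/8$, and $h\le K^\beta$ for $\beta=\log3/\log(3+\gamma)<1$. Hence $JK\ge K^{2-\beta}/2$. With $c=(1-\beta)/2$ and $q$ large, we obtain
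$$Jh+K\le q\qquad\text{and}\qquad JK>q^{1+c}\ge k.\tag{1}$$

Let $P=N^{O(1)}$ bound the number of questions in Lemma 3.1. We make two changes to the strategy.

First, $P^2p<1$ for large $N$. So in each round there is an $\omega$ at which all clashing pairs of that round differ. Split the round into $h$ rounds according to the values at $\omega$. Now no two questions in one round clash.

Second, once $K$ different colors have been received, pose nothing in the remaining rounds. Consistent answers still use at least $K$ colors.

Run this strategy $J$ times in succession, and call each run a **stage**. There are $L=J2^sh$ rounds in all. Two questions are **rivals** if they lie in different stages, or if they lie in one stage and clash. A transcript of questions and answers is **valid** if rivals have different answers. By (1), *no valid transcript covers all $L$ rounds*.

#### 3.3.2 Turning the Game into Constraints

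Put $Z_{L+1}=1$. For $i=L,\dots,1$ define
$$w_i=NZ_{i+1},\qquad R_i=kP(w_i+k),\qquad Z_i=2R_iZ_{i+1}.$$
Since $L$ does not depend on $N$, we have $Z_1\le N^\kappa$ for a constant $\kappa$. Take $N$ so large that $Z_1p<1$.

There are $n=Z_1+Jh$ points. Of these, $Jh$ are **anchors** $g_{j,a}$, one for each stage $j$ and each value $a$. The user calls Phase$(1,\emptyset)$ of Figure 1.

> **Phase$(i,\tau)$.** Here $\tau$ is a transcript of rounds $1,\dots,i-1$. Each question of a round $i'<i$ comes with a list of $Z_{i'+1}$ blocks, its *witnesses*. If $i=L+1$ or $\tau$ is not valid, return.
>
> 1. For each question $u$ that the strategy poses in round $i$ after $\tau$, build $kZ_{i+1}$ *copies* of $u$. A copy is a block of $w_i$ unused points, joined by ML constraints.
> 2. For each copy $v$ of each such $u$, and each color that $\tau$ gives to a rival of $u$, choose one such rival $u'$. Say $u'$ is from round $i'$, and $v$ is the $t$-th block built during the enclosing call at round $i'+1$ (possibly the present call). Add a CL constraint between $v$ and the $t$-th witness of $u'$.
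> 3. Repeat $R_i$ times:
>    - (a) Answer each $u$ with a cluster that currently holds the most copies of $u$. Take $Z_{i+1}$ of those copies as its witnesses.
>    - (b) Call Phase$(i+1,\tau')$, where $\tau'$ extends $\tau$ by these answers.
> 4. If $i$ is the first round of a stage $j$, consider the stage-$j$ copies built during this call, including its subcalls. Choose $\omega$ such that $u(\omega)\ne u'(\omega)$ whenever two of them, copies of $u$ and $u'$, are joined by a CL constraint. Join each of these copies, say of $u$, to $g_{j,u(\omega)}$ by an ML constraint.

**Figure 1: The User's Strategy for Theorem 3.4**

**Proof of Theorem 3.4:** We first check that the procedure is well defined. A call at round $i$ builds at most $kPZ_{i+1}$ copies in Step 1. Each accounts for at most $w_i+k$ points and at most $w_i+k$ constraints, including its eventual link to an anchor. By induction, the call and its subcalls account for at most $2R_iZ_{i+1}=Z_i$ points and at most $Z_i$ constraints. So the witness required in Step 2 exists. In Step 4, at most $Z_1<1/p$ clashing pairs must be separated, so $\omega$ exists.

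*Part (b).* Every copy is eventually linked to an anchor. A CL constraint joins either copies from different stages, or copies that are handled in the same execution of Step 4. In both cases its ends go to different anchors. So $Jh\le q$ clusters satisfy all the constraints.

*Part (a).* At any time, put the blocks of the anchors first. Next put the copies not yet linked to anchors, by decreasing stage, and within a stage in order of construction. All other nodes are isolated. An anchor has fewer than $Jh$ earlier neighbors. A copy $v$ from round $i$ of stage $j$ has the following earlier neighbors.

- There are at most $Jh$ anchors.
- There are at most $K-1$ copies from stage $j$. These were chosen for $v$ in Step 2, one per color, and the stage poses questions only while it has received fewer than $K$ colors.
- There is at most one copy from a later stage. Indeed, during each call at round $i+1$, at most one new copy is joined to $v$. If that copy is from a later stage, it is linked to an anchor before the call returns.

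The total is at most $Jh+K\le q$.

*Part (c).* Say that a call is *undisturbed* if its transcript is valid and, throughout the call, every witness in that transcript stays in the cluster recorded as its question's answer. We claim that the algorithm makes at least $NZ_i/2^{L+1-i}$ moves during an undisturbed call at round $i$.

For $i=L+1$ there is no such call. Let $i\le L$ and assume the claim for $i+1$. By Step 2, no copy of $u$ lies in a cluster that answers a rival of $u$. No two questions of round $i$ are rivals. So every transcript $\tau'$ in Step 3 is valid.

In each subcall, either a witness from round $i$ moves, which costs $w_i=NZ_{i+1}$ moves, or the subcall is undisturbed. In both cases at least $NZ_{i+1}/2^{L-i}$ moves are made. Multiplying by $R_i=Z_i/(2Z_{i+1})$ proves the claim.

The first call is undisturbed, so there are at least $NZ_1/2^L$ moves. Since $n\le2Z_1\le2N^\kappa$, this is at least $n^{1+1/(2\kappa)}$ for large $N$. ■

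## 4. INSTANCES THAT NEED FEW MOVES

We now give two conditions under which a simple rule makes few moves. The first is the degree condition of [9]. The second lies just below the density in Theorem 3.3.

### 4.1 Maximum Degree Below $k$

THEOREM 4.1. *If the constraint graph always has maximum degree below $k$, then any sequence of ML and CL constraints can be handled with $O(kn\log n)$ moves in total.*

**Proof:** On an ML constraint, move the smaller block into the cluster of the larger. While an edge is violated, move its smaller block to a cluster that contains none of that block's neighbors. This creates no new violation.

Let $\Phi=\sum\min\{|u|,|v|\}$, summed over the edges $uv$ of the constraint graph. Lemma 2.1 gives $\Phi\le kn/2$. A CL constraint costs at most the increase in $\Phi$.

Suppose that an ML constraint merges $u$ and $v$ into $z$, with $|u|\le|v|$. Let $Y$ be the set of neighbors of $u$ that are not neighbors of $v$, and let $\sigma=\sum_{y\in Y}\min\{|z|,|y|\}$. Only edges from $z$ to $Y$ can be violated, so the cost is at most $|u|+\sigma$. Meanwhile $\Phi$ changes by at least $\sigma-(k-1)|u|$. So the cost is at most the change in $\Phi$ plus $k|u|$. Each point lies in the smaller block of a merge at most $\log_2n$ times. ■

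### 4.2 Density At Most $k$

In this subsection $k\ge3$ is fixed, and hidden constants may depend on it. Call a node set **flexible** if it induces a 2-connected graph that is neither complete nor an odd cycle.

THEOREM 4.2. ***[Borodin [6], Erdős, Rubin and Taylor [11]]*** *The graph induced by a flexible set can be properly colored from any lists in which every node has at least as many colors as its degree in that graph.* ■

The next lemma is a variant of Proposition 4.4 of Aboulker et al. [1], who obtained the corresponding number of colors for distributed algorithms. Our proof adapts their argument.

LEMMA 4.1. *A graph with at most $n$ nodes, maximum degree at most $k$, average degree at least $k-1/14$ and no $K_{k+1}$ has a flexible set of size $O(\log n)$.*

**Proof:** By the Moore bound [2], there is $\ell=O(\log n)$ such that every graph with at most $n$ nodes and average degree at least $13/6$ has a cycle of length at most $\ell$. We may take $\ell\ge k$. Suppose that there is no flexible set of size at most $2\ell$.

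Consider the sets of size between $2$ and $\ell$ that induce a clique or an odd cycle, and call the maximal ones *cells*. Every edge, and every cycle of length at most $\ell$, lies in a cell. Two cells share at most one node, since otherwise their union would be flexible.

Keep the edges of one spanning tree of each cell. The resulting graph has no cycle of length at most $\ell$. Its number of edges is
$$\sum_v\ \sum_{\text{cells }C\ni v}\Big(1-\frac1{|C|}\Big).$$
A node of degree $k$ lies in at least two cells. If it lies in exactly two, one of them has at least three nodes. So such a node contributes at least $7/6$. At least $13/14$ of the nodes have degree $k$, so the kept graph has average degree at least $13/6$. This contradicts the choice of $\ell$. ■

THEOREM 4.3. *Fix $k\ge3$. On a satisfiable sequence of $m\ge2$ CL constraints of density at most $k$, the rule that always restores feasibility with the fewest moves makes $O(m\log^2m)$ moves in total.*

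**Proof:** Let $G$ be the final graph without its isolated nodes. In this proof, $n\le2m$ denotes its number of nodes. A *configuration* is a proper partial $k$-coloring of a spanning subgraph of $G$. To *repair* an uncolored node $v$ is to color or recolor some nodes so that $v$ becomes colored and the coloring stays proper.

Let $f(v)$ be the least number of nodes that suffices to repair $v$ in every configuration. As $G$ is $k$-colorable, $1\le f(v)\le n$. For an edge $e=uv$, put $\mu(e)=\min\{f(u),f(v)\}$. Inserting $e$ costs at most $\mu(e)$ moves. So by Lemma 2.1, it is enough to show that $Y=\sum_vf(v)$ is $O(n\log^2n)$.

*Step 1: a local inequality.* We claim that
$$f(v)\le1+\frac1k\sum_{e\ni v}\mu(e).\tag{2}$$
Take a worst configuration for $v$. For some color, the sum $t$ of $\mu(uv)$ over the neighbors $u$ of that color is at most $\frac1k\sum_{e\ni v}\mu(e)$. If $t\ge f(v)$, we are done. Otherwise each of these neighbors has $f(u)=\mu(uv)$. Give the color to $v$, uncolor these neighbors, and repair them in turn. This shows that $f(v)\le1+t$.

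Define $x(v)=k+\sum_{e\ni v}\mu(e)-kf(v)$. By (2), $x(v)\ge0$. By Lemma 2.1, $\sum_vx(v)\le kn$.

*Step 2: edges between unequal nodes have little weight.* Let $\theta(v)=1+\ln(n/f(v))$ and $g(v)=f(v)\theta(v)$. On the range $[1,n]$, the value $g$ is an increasing function of $f$. Multiply (2) by $\theta(v)$ and sum over $v$. Writing each edge as $uv$ with $f(u)\le f(v)$, we get
$$\sum_vg(v)\le n(1+\ln n)+\frac1k\sum_{uv}\Big(2g(u)-f(u)\ln\frac{f(v)}{f(u)}\Big).$$
Lemma 2.1 gives $\frac2k\sum_{uv}g(u)\le\sum_vg(v)$. Therefore
$$\sum_{uv}\mu(uv)\ln\frac{f(v)}{f(u)}\le kn(1+\ln n).$$
Call an edge *steep* if this ratio exceeds $1+1/(4k)$, and *flat* otherwise. Let $\sigma(v)$ be the sum of $\mu$ over the steep edges at $v$. Then $\sum_v\sigma(v)=O(n\log n)$.

*Step 3: good nodes.* Let $B=O(\log n)$ exceed both $4$ and the size bound in Lemma 4.1. Call $v$ *good* if $k+\sigma(v)+x(v)\le f(v)/B$, and *bad* otherwise. The sum of $f$ over the bad nodes is $O(n\log^2n)$.

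At a good node $v$, the sum of $\mu$ over the flat edges is within $f(v)/4$ of $kf(v)$. Each term lies between $f(v)/(1+1/(4k))$ and $f(v)$. So $v$ has exactly $k$ flat edges. Since $\sigma(v)<f(v)$, every steep edge at $v$ leads to a node with smaller $f$. Hence no steep edge joins two good nodes. The graph $Q$ induced by the good nodes thus has maximum degree at most $k$. It has no $K_{k+1}$, because $G$ is $k$-colorable.

*Step 4: $Q$ has density below $k-1/14$.* Otherwise, Lemma 4.1 gives a flexible set $H$ of good nodes with $|H|<B$. Let $v$ maximize $f$ on $H$. In any configuration we can repair $v$ as follows. Uncolor $H$ and all nodes joined to $H$ by steep edges. Each $u\in H$ now has at least as many available colors as it has neighbors in $H$. Color $H$ by Theorem 4.2, and then repair the other nodes that were just uncolored. The cost is at most
$$\sum_{u\in H}(1+\sigma(u))\le|H|\,f(v)/B<f(v),$$
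which contradicts the definition of $f(v)$.

*Step 5: counting.* By (2), $\sum_e\mu(e)\ge\frac k2(Y-n)$. By Step 4 and Lemma 2.1, the edges of $Q$ contribute at most $(\frac k2-\frac1{28})Y$ to this sum. Every other edge has a bad end, so these edges contribute at most $\sum_{v\text{ bad}}(kf(v)+x(v))=O(n\log^2n)$. Hence $Y=O(n\log^2n)$. ■

## 5. AN EFFICIENT ALGORITHM FOR DENSITY BELOW $k$

Theorem 4.3 does not say how to find a cheap repair. When the density is below $k$, an explicit solution of an inequality like (2) can be maintained, and it guides the repair. This approach also handles ML constraints.

Each block $v$ has an integer **price** $W(v)$, initially $2$. For an edge $e=uv$ of the constraint multigraph, we now put $\mu(e)=\min\{W(u),W(v)\}$. Define
$$D(v)=2|v|+\frac1k\sum_{e\ni v}(1+\mu(e)),\qquad\Psi=\sum_e(1+\mu(e)).$$
The **load** of a cluster at $v$ is the sum of $\mu(e)$ over the edges $e$ from $v$ to blocks currently assigned to that cluster. Figure 2 gives the algorithm.

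> **Input:** a new constraint between blocks $u$ and $v$, named so that $W(u)\le W(v)$.
>
> 1. **if** it is a CL constraint, add its edge.
>    **else** merge $u$ and $v$ into a block $z$, set $W(z)=W(u)+W(v)$, and assign $z$ to the cluster of $v$.
> 2. **while** some block $y$ has $W(y)+1\le D(y)$, increase $W(y)$ by one.
> 3. For each edge that is still violated, unassign an end of smaller price.
> 4. **while** some block $y$ is unassigned:
>    - (a) Choose a cluster whose load at $y$ is at most $\frac1k\sum_{e\ni y}\mu(e)$.
>    - (b) Unassign the neighbors of $y$ in that cluster, and assign $y$ to it.

**Figure 2: The Price Algorithm**

The cluster required in Step 4(a) exists by averaging. Any such cluster may be chosen, for example the one that is best for a given objective function.

LEMMA 5.1. *Suppose that the sequence has density at most $d<k$, and let $\lambda=k/(k-d)$. No value $\mu(e)$ ever decreases, and at all times*
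$$\Psi\le\lambda(3m+dr),\qquad\sum_v(W(v)-2)\le2\lambda(r+3m/k).$$
*In particular, Step 2 terminates.*

**Proof:** Prices only grow, so no $\mu(e)$ decreases. The invariant $W(v)\le D(v)$ holds initially, and is preserved by new edges and by Step 2. It is also preserved by a merge, because $D(z)\ge D(u)+D(v)$.

Let $m$ and $r$ count the constraints so far. Since $\sum_v(|v|-1)=r$, summing the invariant gives
$$\sum_v(W(v)-2)\le2r+2\Psi/k.$$
Lemma 2.1 with $g=W-2$ now gives $\Psi-3m\le dr+d\Psi/k$. This is the first bound. Substituting it above gives the second, since $1+\lambda d/k=\lambda$. ■

When Step 2 ends, every block satisfies $W(v)>D(v)-1$, and therefore
$$W(v)>|v|+\frac{\deg(v)}k+\frac1k\sum_{e\ni v}\mu(e).\tag{3}$$
This also holds before the first constraint arrives.

LEMMA 5.2. *If the blocks unassigned in Step 3 have total price $U$, then Step 4 ends with a feasible clustering after at most $U$ moves and $O(kU)$ time.*

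**Proof:** The assigned blocks never violate an edge during Step 4. By (3), the load chosen for $y$ is less than $W(y)-|y|-\deg(y)/k$. So each neighbor $y'$ that is unassigned in Step 4(b) has $\mu(yy')<W(y)$, and hence $W(y')=\mu(yy')$. The total price of these neighbors is thus at most the load.

It follows that the iteration lowers the total price of unassigned blocks by more than $|y|+\deg(y)/k$. The iteration moves at most $|y|$ points and takes $O(k+|y|+\deg(y))$ time. ■

THEOREM 5.1. *Consider a sequence of $m$ CL constraints and $r$ ML constraints of density at most $d<k$, and let $\lambda=k/(k-d)$. The algorithm of Figure 2 maintains a feasible clustering with $O(M)$ moves and $O(n+kM)$ time in total, where*

*(a) $M=\lambda m$ if $r=0$;*

*(b) $M=B\log B$, with $B=\lambda(m+kr)$, if $r>0$.*

**Proof:** Let $\Delta\Psi$ be the increase in $\Psi$ while one constraint is processed. For a CL constraint, only its own edge $e$ can be violated, so $U\le\mu(e)\le\Delta\Psi$.

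For an ML constraint, let $a=W(u)$ be the smaller price before the merge. Step 1 moves at most $|u|\le a$ points. Only the former edges of $u$ can be violated. By (3), their values $\mu(e)$ summed to at most $ka$ before the merge, and this sum has grown by at most $\Delta\Psi$. So $U\le ka+\Delta\Psi$.

By Lemma 5.2, the total number of moves is at most $\Psi+(k+1)\sum a$, where the sum is over the merges. If $r=0$, Lemma 5.1 gives the bound in (a).

If $r>0$, view a price as a set of tokens, which a merge unites. Let $P$ be the final total price of the blocks with at least two points. There are at most $r$ such blocks, so Lemma 5.1 gives $P\le6B/k$. Whenever a token is counted in $\sum a$, the price of its block at least doubles. Hence $\sum a\le P\log_2P$, which gives the bound in (b).

It remains to bound the time outside Step 4. Store the integers $kD(v)$, and a queue of the blocks eligible in Step 2. Let each edge $e$ be *owned* by an end of price $\mu(e)$. Whenever a block's price rises, scan the edges that it owns. For each, update $\mu(e)$ and the value $D$ at both ends, and hand the edge over if the other end is now cheaper.

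If a scan leaves $\mu(e)$ unchanged, the edge is handed over, and the next scan of that edge increases $\mu(e)$. So there are $O(\Psi)$ edge scans in total. Lemma 5.1 also bounds the number of price increments. In a merge, $z$ inherits the records of $v$. Transferring the points and edges of $u$, and checking those edges in Step 3, takes $O(ka)$ time by (3). All these costs are $O(kM)$, and initialization takes $O(n)$ time. ■

Combining Theorems 3.3, 4.3 and 5.1 gives the threshold.

COROLLARY 5.1. *Fix integers $d,k\ge3$, and consider satisfiable sequences of CL constraints of density at most $d$. The amortized number of moves per constraint can be made $O(1)$ if $k>d$, and $O(\log^2n)$ if $k=d$. If $k<d$, it is $\Omega(n)$ in the worst case for every algorithm. The same holds for graphs of arboricity at most $\alpha$, with $2\alpha$ in place of $d$.* ■

For example, planar graphs can be kept 7-colored under edge insertions in constant amortized time, after linear-time initialization.

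Theorem 5.1 also identifies the ML constraints responsible for Theorem 3.4. Discard every CL constraint between blocks that are already adjacent. If no ML constraint joins two blocks with a common neighbor, then no parallel edges arise. In that case $2q+1$ clusters suffice for every sequence whose constraint graph stays $q$-inductive.

## 6. CONCLUSION AND FUTURE WORK

For CL constraints, an integer density bound $d$ guarantees few moves exactly when $k\ge d$, for $k\ge3$. One further cluster gives a simple algorithm with constant amortized time for fixed $k$. That algorithm accepts ML constraints as long as the density, counted with multiplicity, stays below $k$. If only the collapsed constraint graph is kept $q$-inductive, ML constraints can force polynomially many moves unless the number of clusters is superlinear in $q$.

Several questions remain open. We do not know whether any number of clusters depending only on $q$ gives polylogarithmic amortized moves in the setting of Theorem 3.4. For CL constraints on $q$-inductive graphs, our results do not cover $q<k<2q$. We have no efficient algorithm for the boundary case $k=d$. Finally, all our bounds are amortized, and none controls the quality of the clustering under an objective function.
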